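\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weps}{\widetilde{\varepsilon}}
\newcommand{\Span}{\operatorname{span}}

\title{A short proof of the perturbation theorem\\ for spectral coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ciaramella and Vanzan describes when a two-level iteration becomes
asymptotically faster if the coarse space $\Span\{\bv_1\}$ is replaced by
$\Span\{\bv_1+\eps\bv_2\}$. Here $\bv_1$ and $\bv_2$ are the two slowest modes of the
smoother. They are assumed real, strictly slower than the other modes, and eigenvectors
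of the system matrix for eigenvalues of equal sign. We prove all five parts of this
theorem from one rank-one determinant and the signs of two weights. No change of basis,
block decomposition or derivative is needed.
\end{abstract}

\section{Introduction}

This note concerns the effect of the coarse space on the asymptotic speed of a two-level
method. Let $A\in\mathbb{R}^{n\times n}$ be split as $A=M-N$, and let $G=M^{-1}N$.
One iteration for $A\bu=\bff$ consists of
\begin{align*}
\bu^{k+1/2}&=G\bu^k+M^{-1}\bff, &&\text{(smoothing)}\\
\bu^{k+1}&=\bu^{k+1/2}+PA_c^{-1}P^\top(\bff-A\bu^{k+1/2}), &&\text{(coarse correction)}
\end{align*}
where the columns of $P\in\mathbb{R}^{n\times m}$ are a basis of the coarse space $V_c$
and $A_c=P^\top AP$. Each iteration multiplies the error by
\begin{equation}\label{eq:T}
T=(I-PA_c^{-1}P^\top A)\,G .
\end{equation}
We list the eigenvalues $\lambda_1,\dots,\lambda_n$ of $G$ with algebraic multiplicity
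and by nonincreasing modulus. A coarse space spanned by eigenvectors for
$\lambda_1,\dots,\lambda_m$ is called \emph{spectral}. The question is:
\textbf{when does a perturbation of the spectral coarse space lower the spectral radius
$\rho(T)$?}

Spectral coarse spaces are optimal in several senses. If $A$ and $2M-A$ are symmetric
positive definite, they minimize $\|T\|_A$; see Xu and Zikatanov \cite{XZ}. If $M-A$ is
positive definite as well, they also minimize $\rho(T)$; see Garc\'ia Ramos and Nabben
\cite[Corollary~2.4]{GN}. For nonsymmetric problems with $M^{-1}A$ diagonalizable,
Krzysik et al.\ \cite{K} prove that transfer operators built from right and left
eigenvectors are optimal in suitable norms. In contrast, Ciaramella and Vanzan
\cite[Theorem~1]{CV} showed that the spectral choice can fail to minimize $\rho(T)$
already for $m=1$. Their theorem also appears in their work on substructured Schwarz
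methods \cite{CV2}.

The proof in \cite{CV} writes $T$ in an eigenbasis of $G$, establishes a lemma on the
block structure of the resulting matrix, and computes the entries and eigenvalues of a
$2\times2$ block. It then differentiates the nontrivial eigenvalue and analyzes the sign
of the derivative, separately for orthogonal and nonorthogonal modes and for each sign
pattern of $\lambda_1,\lambda_2$.

In Section~\ref{sec:proof} we use instead that $T-G$ has rank at most one when $m=1$.
The whole characteristic polynomial of $T$ then comes from one line of computation. That
line presents the nontrivial eigenvalue as a \emph{weighted mean of $\lambda_1$ and
$\lambda_2$}, and the theorem is read off from the weights. Computing the spectrum of a
rank-one update through a determinant is a classical device. It underlies the secular
equation in Golub \cite{Golub}, and Ding and Zhou \cite{DZ} use it to prove the
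eigenvalue-shifting theorem of Brauer \cite{Brauer}. Our contribution is its application
to the theorem of \cite{CV}. Section~\ref{sec:opt}, which is not needed for the proof,
uses the same weights to find the smallest spectral radius that the perturbation can
reach.

\section{A rank-one approach}\label{sec:proof}

Let $n\ge3$, let $\lambda_1,\lambda_2$ be real, and let $\bv_1,\bv_2\in\mathbb{R}^n$
satisfy
\begin{equation}\label{eq:hyp}
G\bv_j=\lambda_j\bv_j,\qquad A\bv_j=a_j\bv_j,\qquad \|\bv_j\|_2=1,\qquad j=1,2.
\end{equation}
The numbers $a_j$ are called $\widetilde\lambda_j$ in \cite{CV}. There, $G$ and $A$ are
assumed to share a full basis of eigenvectors, but we need only \eqref{eq:hyp}. For
$\eps\in\mathbb{R}$, let $T(\eps)$ be the matrix \eqref{eq:T} with
$P=\bp:=\bv_1+\eps\bv_2$. The matrix $\widetilde T(\eps)$ of \cite{CV} is similar to
$T(\eps)^\top$, so the two have the same spectral radius.

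The method is defined only if the scalar $A_c=\bp^\top A\bp$ is nonzero. We call such an
$\eps$ \emph{admissible}, and all minima are taken over admissible $\eps$. This
convention is implicit in \cite{CV}, and it is necessary: for $a_1=1$, $a_2=9$ and
$\bv_1^\top\bv_2=3/5$ one has $A_c=(1+3\eps)^2$.

Our only tool is the identity
\begin{equation}\label{eq:det}
\det(I+\bx\by^\top)=1+\by^\top\bx .
\end{equation}
It holds because $\bx\by^\top$ has rank at most one and trace $\by^\top\bx$, so that its
eigenvalues are $0,\dots,0,\by^\top\bx$.

\begin{theorem}[Ciaramella and Vanzan \cite{CV}]\label{thm:main}
Assume \eqref{eq:hyp}, $a_1a_2>0$ and $|\lambda_3|<|\lambda_2|\le|\lambda_1|$, and set
$\gamma:=\bv_1^\top\bv_2$.
\begin{itemize}\itemsep0pt
\item[\rm(A)] For every admissible $\eps$, we have
$\rho(T(\eps))=\max\{|\lambda(\eps,\gamma)|,|\lambda_3|\}$, where
\begin{equation}\label{eq:lam}
\lambda(\eps,\gamma)=
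\frac{\lambda_1a_2\eps^2+\gamma(\lambda_1a_2+\lambda_2a_1)\eps+\lambda_2a_1}
     {a_2\eps^2+\gamma(a_1+a_2)\eps+a_1}.
\end{equation}
\item[\rm(B)] If $\gamma=0$ and $\lambda_1/\lambda_2>1$, then
$\min_\eps\rho(T(\eps))=\rho(T(0))$.
\item[\rm(C)] If $\gamma=0$ and $\lambda_1\lambda_2<0$, then some admissible
$\weps\ne0$ satisfies
\begin{equation}\label{eq:best}
\rho(T(\weps))=|\lambda_3|=\min_\eps\rho(T(\eps))<\rho(T(0)).
\end{equation}
\item[\rm(D)] If $\gamma\ne0$ and $\lambda_1/\lambda_2>1$, then some admissible
$\weps\ne0$ satisfies $|\lambda(\weps,\gamma)|<|\lambda_2|$ and
$\rho(T(\weps))<\rho(T(0))$.
\item[\rm(E)] If $\gamma\ne0$ and $\lambda_1\lambda_2<0$, then some admissible
$\weps\ne0$ satisfies \eqref{eq:best}.
\end{itemize}
\end{theorem}

\noindent
Since $|\lambda_2|\le|\lambda_1|$, the condition $\lambda_1/\lambda_2>1$ is the
condition ``$\lambda_1>\lambda_2>0$ or $0>\lambda_2>\lambda_1$'' of \cite{CV}.

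\begin{proof}
Split the coarse matrix as $A_c=\alpha+\beta$, with the weights
\[
\alpha:=\bp^\top A\bv_1=a_1(1+\gamma\eps),\qquad
\beta:=\eps\,\bp^\top A\bv_2=a_2(\eps^2+\gamma\eps).
\]
In terms of these, the number $\lambda=\lambda(\eps,\gamma)$ in \eqref{eq:lam} is the
weighted mean
\begin{equation}\label{eq:mean}
\lambda=\frac{\alpha\lambda_2+\beta\lambda_1}{\alpha+\beta}.
\end{equation}

\emph{Part} (A). If $z$ is not an eigenvalue of $G$, then \eqref{eq:T} gives
$zI-T=(I+\bp\by^\top)(zI-G)$ with $\by^\top=A_c^{-1}\bp^\top AG(zI-G)^{-1}$.
By \eqref{eq:det} and \eqref{eq:hyp},
\[
\frac{\det(zI-T)}{\det(zI-G)}
=1+\frac{1}{\alpha+\beta}
\Bigl(\frac{\alpha\lambda_1}{z-\lambda_1}+\frac{\beta\lambda_2}{z-\lambda_2}\Bigr)
=\frac{z}{\alpha+\beta}
\Bigl(\frac{\alpha}{z-\lambda_1}+\frac{\beta}{z-\lambda_2}\Bigr)
=\frac{z\,(z-\lambda)}{(z-\lambda_1)(z-\lambda_2)}.
\]
So the eigenvalues of $T$ are $0,\lambda,\lambda_3,\dots,\lambda_n$, which proves (A).
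In particular, $\rho(T(0))=|\lambda_2|>|\lambda_3|$.

\emph{Part} (B). The weights $\alpha=a_1$ and $\beta=a_2\eps^2$ never have opposite
signs, so $\lambda$ lies between $\lambda_2$ and $\lambda_1$. Hence
$|\lambda|\ge|\lambda_2|$ for all $\eps$.

\emph{Part} (D). Take $\weps=-t\gamma$ with $t>0$ small. Then $\alpha$ is close to $a_1$,
while $\beta=-a_2\gamma^2t(1-t)$ is small and of the opposite sign. Thus $\weps$ is
admissible, $\beta/(\alpha+\beta)$ is small and negative, and
\[
\frac{\lambda}{\lambda_2}
=1+\frac{\beta}{\alpha+\beta}\Bigl(\frac{\lambda_1}{\lambda_2}-1\Bigr)\in(0,1).
\]
By (A), $\rho(T(\weps))<|\lambda_2|$.

\emph{Parts} (C) \emph{and} (E). The numerator of \eqref{eq:lam} is a quadratic in $\eps$
whose leading and constant coefficients have opposite signs. It therefore has a positive
and a negative root. Let $\weps$ be a root with $\gamma\weps\ge0$. There $\alpha$ and
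$\beta$ both have the sign of $a_1$, so $\weps$ is admissible and $\lambda=0$. Now (A)
gives \eqref{eq:best}.
\end{proof}

Formula \eqref{eq:mean} explains the different outcomes. A mean with positive weights
can vanish when $\lambda_1$ and $\lambda_2$ have opposite signs, and then the angle
between the modes does not matter. When $\lambda_1/\lambda_2>1$, any gain requires the
mean to leave the interval between $\lambda_2$ and $\lambda_1$. This needs weights of
opposite signs, which can occur only if $\gamma\ne0$.

As in \cite{CV}, we took a small step from $\eps=0$ in (D) and looked for a zero of
$\lambda$ in (C) and (E). The determinant replaces the eigenbasis, the block lemma and
the $2\times2$ eigenvalue computation of that paper. The weights replace the derivative
and its sign analysis.

\section{Optimizing the perturbation}\label{sec:opt}

Part (D) guarantees a gain but does not give its size. To compute it, define for real
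$\mu$
\[
x:=a_2(\lambda_1-\mu),\qquad y:=a_1(\lambda_2-\mu),\qquad
\Delta(\mu):=\gamma^2(x+y)^2-4xy .
\]
The function $\Delta$ is a polynomial in $\mu$ of degree at most two.

\begin{corollary}[Best perturbation]\label{cor:opt}
Under the assumptions of Theorem~\ref{thm:main}, and if $\lambda_1\ne\lambda_2$,
\[
\min_\eps\rho(T(\eps))=\max\{\mu_*,|\lambda_3|\},\qquad
\mu_*:=\min\{|\mu|:\mu\in\mathbb{R},\ \Delta(\mu)\ge0\}.
\]
\end{corollary}

\begin{proof}
Let $\mu\ne\lambda_1$, so that $x\ne0$. By \eqref{eq:mean}, an admissible $\eps$
satisfies $\lambda(\eps,\gamma)=\mu$ exactly when
\[
0=(\lambda_2-\mu)\alpha+(\lambda_1-\mu)\beta=x\eps^2+\gamma(x+y)\eps+y .
\]
This quadratic has discriminant $\Delta(\mu)$. Each of its real roots is admissible.
Indeed, $\alpha+\beta=0$ at a root would give $(\lambda_1-\lambda_2)\beta=0$, hence
$\alpha=\beta=0$ and $\gamma^2=1$. This is impossible, since $\bv_1$ and $\bv_2$ belong
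to different eigenvalues. So a real number $\mu\ne\lambda_1$ is a value of
$\lambda(\cdot,\gamma)$ if and only if $\Delta(\mu)\ge0$.

The set $\{\Delta\ge0\}$ is closed and contains $\lambda_2$, so $\mu_*$ is attained. If
$\lambda_1\lambda_2<0$, then $\Delta(0)>0$ and $\mu_*=0$. Otherwise
$\mu_*\le|\lambda_2|<|\lambda_1|$. In both cases $\mu_*<|\lambda_1|$, so the excluded
value $\lambda_1$ plays no role and $\min_\eps|\lambda(\eps,\gamma)|=\mu_*$. The claim
follows from (A).
\end{proof}

Thus $\mu_*=0$ if $\Delta(0)\ge0$, and otherwise $\mu_*$ is the smallest modulus of a
root of $\Delta$. In particular, the lower bound $|\lambda_3|$ can be reached in case (D)
too. For example, let $M=I$, $\lambda_1=9/10$ and $\lambda_2=1/2$, so that $a_1=1/10$
and $a_2=1/2$. Then $\Delta(0)\ge0$ if and only if $|\gamma|\ge3/5$. For $\gamma=3/5$,
the coarse vector $\bv_1-\frac13\bv_2$ gives $\lambda=0$ and $\rho(T)=|\lambda_3|$.

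\end{document}
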